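\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{A Multiplier Proof of the Compensation Theorem\\ for Protected Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
New features can change which repairs a learner can make without disturbing
its protected outputs, and what those repairs cost. The compensation theorem
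of Wang's \emph{Dynamics of Hidden Learning Structure} quantifies both effects.
We give a simpler proof of the whole theorem under its original hypotheses.
The cheapest repair lies in the row space of its constraints, and substitution
turns this fact into two linear equations. Eliminating one unknown gives the
reachable space, the feasibility test, and the minimum cost. Eliminating the
other gives the exact saving. The argument needs no whitening, no auxiliary
minimization problem, and no matrix inversion formula. The same two equations
give the optimal repair explicitly and extend the saving formula to
rank-deficient repair interfaces.
\end{abstract}

\section{Introduction}
An acquired feature is not automatically available for repair. If it moves a
protected output, the old coefficients must cancel that movement. The
cancellation alters the feature's useful response and adds to its price.
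Wang \cite[Theorem~5.3]{hidden} determines the outcome exactly: which targets
become reachable, how much each costs, and when an old target becomes strictly
cheaper. That paper contains several theorems and labels none as the main one.
We take this \emph{compensation theorem} as its main result, because it
establishes the announced effect of acquisition on repair and underlies the
linear theory of the sequel \cite{protected}.

The existing proofs transform the whole optimization problem. They split the
cost of every protected action into orthogonal parts and change coordinates by
a matrix square root \cite{hidden,protected}. A least-norm formula then solves
the transformed problem, and in \cite{hidden} the Woodbury identity compares
the old and new costs.

We examine only the cheapest repair, in the given coordinates. Its multiplier
$\Lambda$ and its new coefficients $V$ satisfy
\[
 L^\top\Lambda=WV,\qquad G_0\Lambda+LV=D,
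\]
in the notation of Theorem~\ref{thm:main}, and its cost is $\ip{\Lambda}{D}$.
Every cost formula in the theorem is read from these relations. The range
statements come with them.

The row-space description of a shortest solution is classical; it is the
Lagrange multiplier rule for a least-norm problem \cite{luenberger,boyd}.
Multipliers have also been used to derive equality-constrained model edits
\cite{gupta}. The theorem, its notation, and the way we solve the protection
equation are Wang's. What this note adds is a shorter route from these
ingredients to the conclusion.

Section~\ref{sec:prelim} fixes the problem. Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:further} records consequences that the
proof does not depend on, and Section~\ref{sec:discussion} compares the
arguments.

\section{Mathematical preliminaries}\label{sec:prelim}
Let $C\in\R^{m\times d}$ and $H\in\R^{p\times d}$ be the responses of the old
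features on the protected frame and the obligation frame. Let
$B\in\R^{m\times k}$ and $\Psi\in\R^{p\times k}$ be the corresponding responses
of the acquired features. All four matrices are arbitrary.

\begin{definition}[Protected repair]
A \emph{repair} of a target $D\in\R^{p\times q}$ is a pair
$X\in\R^{d\times q}$, $Y\in\R^{k\times q}$ with
\begin{equation}
 CX+BY=0,\qquad HX+\Psi Y=D.\label{eq:repair}
\end{equation}
Its cost is $\norm X^2+\norm Y^2$. The target is \emph{feasible} if it has a
repair, and \emph{old-feasible} if it has one with $Y=0$. The respective
minimum costs are $E_+(D)$ and $E_0(D)$.
\end{definition}

\paragraph{Linear-algebra conventions.}
We write $\ip{X}{X'}=\tr(X^\top X')$ and $\norm X^2=\ip XX$. The
Moore--Penrose inverse enters only through its defining properties:
$MM^\dagger M=M$, $M^\dagger MM^\dagger=M^\dagger$, and the symmetry of
$MM^\dagger$ and $M^\dagger M$. In particular, $MM^\dagger D=D$ is equivalent
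to $\Ran D\subseteq\Ran M$. A basis of the zero space is a matrix with no
columns, and a product with inner dimension zero is zero.

\paragraph{Shortest solutions.}
A solvable system $Mz=b$ has a unique shortest solution, which lies in
$\Ran M^\top$. Indeed, removing from any solution its component in $\ker M$
leaves a solution $z_*\in(\ker M)^\perp=\Ran M^\top$. Every solution is
$z_*+n$ with $n\in\ker M$, and has squared length $\norm{z_*}^2+\norm n^2$.
For a matrix right-hand side, apply this to each column.

\section{Compensated repair and its multiplier}\label{sec:main}
\subsection{Two equations determine reachability and cost}
In the statement below, $Q$ spans the new coefficients whose protected effect
can be cancelled. The matrix $L$ is their response after cancellation, and $W$
is their cost with the cancellation included.

\begin{theorem}[Compensation theorem; Wang {\cite[Theorem~5.3]{hidden}}]
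\label{thm:main}
Let $P_C=I-C^\dagger C$ and $R_C=I-CC^\dagger$, and let the columns of $Q$ be
any orthonormal basis, possibly empty, of $\ker(R_CB)$. Set
\begin{gather*}
 N=HP_C,\qquad L=(\Psi-HC^\dagger B)Q,\qquad
 W=I+Q^\top B^\top(C^\dagger)^\top C^\dagger BQ,\\
 G_0=NN^\top,\qquad G_+=G_0+LW^{-1}L^\top.
\end{gather*}

\emph{(i)} A target is feasible if and only if its columns lie in
$\Ran[N\ L]$. The dimension of this space exceeds that of the old reachable
space by $\rank[N\ L]-\rank N\ge0$.

\emph{(ii)} Feasibility of $D$ is equivalent to $G_+G_+^\dagger D=D$, and in
that case
\begin{equation}
 E_+(D)=\tr(D^\top G_+^\dagger D).\label{eq:cost}
\end{equation}
If $D$ is old-feasible, then it is feasible and $E_+(D)\le E_0(D)$.

\emph{(iii)} Suppose $N$ has full row rank, and let $A_D=L^\top G_0^{-1}D$.
Then $E_+(D)=\tr(D^\top G_+^{-1}D)$ and
\begin{equation}
 E_0(D)-E_+(D)=\tr\bigl[A_D^\top(W+L^\top G_0^{-1}L)^{-1}A_D\bigr].
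 \label{eq:saving}
\end{equation}
This saving is positive if and only if $A_D\ne0$.
\end{theorem}

\begin{proof}
With $F=C^\dagger BQ$, the definitions give
\[
 CF=BQ,\qquad P_CF=0,\qquad L=\Psi Q-HF,\qquad W=I+F^\top F\succ0.
\]
Let $(X,Y)$ be the cheapest repair of a feasible $D$. It lies in the row space
of \eqref{eq:repair}, so for some $\Lambda,\Gamma$,
\begin{equation}
 X=H^\top\Lambda+C^\top\Gamma,\qquad Y=\Psi^\top\Lambda+B^\top\Gamma.
 \label{eq:row}
\end{equation}
Pairing \eqref{eq:row} with $(X,Y)$ gives $E_+(D)=\ip{\Lambda}{D}$.
Multiplying $CX+BY=0$ by $R_C$ and by $C^\dagger$ gives, for some $V$,
\begin{equation}
 Y=QV,\qquad X=P_CX-FV=N^\top\Lambda-FV,\label{eq:form}
\end{equation}
where the last step uses \eqref{eq:row} and $P_CC^\top=0$. Now
$Q^\top Y-F^\top X$ equals $L^\top\Lambda$ by \eqref{eq:row}, because $CF=BQ$.
It also equals $WV$ by \eqref{eq:form}, because $F^\top P_C=0$. Substituting
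\eqref{eq:form} into $HX+\Psi Y=D$ and using $HN^\top=G_0$ supplies a second
equation:
\begin{equation}
 \boxed{\;L^\top\Lambda=WV,\qquad G_0\Lambda+LV=D.\;}\label{eq:two}
\end{equation}

\emph{Eliminate $V$.} We obtain $D=G_+\Lambda$, so
$E_+(D)=\ip{\Lambda}{G_+\Lambda}=\ip{D}{G_+^\dagger D}$. Moreover,
\[
 D\text{ feasible}\ \Longrightarrow\ \Ran D\subseteq\Ran G_+
 \ \Longrightarrow\ \Ran D\subseteq\Ran[N\ L]
 \ \Longrightarrow\ D\text{ feasible}.
\]
The middle implication follows from the definition of $G_+$. The last holds
because $(P_CZ-FU,\,QU)$ repairs $NZ+LU$ for all $Z,U$. The old problem is the
case $k=0$, so its reachable space is $\Ran N=\Ran G_0$ and
$E_0(D)=\ip{D}{G_0^\dagger D}$. An old repair is a repair with the same cost,
whence $E_+(D)\le E_0(D)$. This proves (i) and (ii).

\emph{Eliminate $\Lambda$.} If $N$ has full row rank, then
$G_+\succeq G_0\succ0$. Thus every target is old-feasible,
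$G_+^\dagger=G_+^{-1}$, and \eqref{eq:two} gives
$G_0^{-1}D=\Lambda+G_0^{-1}LV$. Multiplying this equation by $L^\top$, and
separately pairing it with $D$, yields
\[
 A_D=(W+L^\top G_0^{-1}L)V,\qquad E_0(D)=E_+(D)+\ip{A_D}{V}.
\]
The matrix in parentheses is positive definite. Solving for $V$ proves
\eqref{eq:saving} and the strictness criterion.
\end{proof}

The multiplier $\Lambda$ prices a change of the target. The first equation in
\eqref{eq:two} says that the new coefficients are used up to the point where
their marginal cost matches the value of their response. The second says that
the old and new responses add up to the target.

\subsection{A finite example}
Take the data of \cite[Figure~2(b)]{hidden}:
\[
 C=(1,0,0),\quad B=1,\quad
 H=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix},\quad
 \Psi=\begin{pmatrix}2\\1\end{pmatrix},\quad
 D=\begin{pmatrix}1\\0\end{pmatrix}.
\]
With $Q=1$ we have $W=2$, $L=(1,0)^\top$, and $G_0=I$.
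Equations~\eqref{eq:two} become $\Lambda_1=2V$, $\Lambda_1+V=1$, and
$\Lambda_2=0$. Hence $Y=V=1/3$, and \eqref{eq:form} gives
$X=(-1/3,2/3,0)^\top$. The cost is $\ip{\Lambda}{D}=2/3$ and the saving is
$A_DV=1/3$, in agreement with the costs reported there.

\section{Further consequences of the multiplier equations}\label{sec:further}
\subsection{The optimal repair and the augmented Gram matrix}
The proof identifies the repair as well as its cost. It also contains the
augmented expression for $G_+$, which \cite{hidden} derives after the theorem
by a separate computation with a block basis.

\begin{proposition}[Explicit repair and augmented form]\label{prop:explicit}
For feasible $D$, put $\Lambda_*=G_+^\dagger D$ and
$V_*=W^{-1}L^\top\Lambda_*$. The unique cheapest repair is
\begin{equation}
 X=N^\top\Lambda_*-C^\dagger BQV_*,\qquad Y=QV_*.\label{eq:explicit}
\end{equation}
With $\bar C=[C\ B]$ and $\bar H=[H\ \Psi]$, one also has
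\begin{equation}
 G_+=\bar H(I-\bar C^\dagger\bar C)\bar H^\top.\label{eq:augmented}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Lambda$ be as in \eqref{eq:row} and put $\Delta=\Lambda-\Lambda_*$.
Then $G_+\Delta=0$, so
$\norm{N^\top\Delta}^2+\ip{L^\top\Delta}{W^{-1}L^\top\Delta}=0$. Hence
$N^\top\Delta=0$ and $L^\top\Delta=0$. Therefore $V=V_*$, and \eqref{eq:form}
becomes \eqref{eq:explicit}.

The derivation of $HX+\Psi Y=G_+\Lambda$ used only \eqref{eq:row} and
$CX+BY=0$. For arbitrary $\Lambda$, the two blocks of
$(I-\bar C^\dagger\bar C)\bar H^\top\Lambda$ satisfy both conditions, with
$\Gamma=-(\bar C^\dagger)^\top\bar H^\top\Lambda$. Thus the two sides of
\eqref{eq:augmented} agree on every $\Lambda$.
\end{proof}

\subsection{An exact saving does not require full row rank}
When $N$ is rank deficient, a new coefficient may produce a response that no
protected old action can offset. Such a direction is of no use for an old
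target. Once these directions are excluded, the last step of the proof applies
as before.

\begin{proposition}[Saving at arbitrary rank]\label{prop:anyrank}
Let the columns of $J$ be a basis of $\{v:Lv\in\Ran N\}$. For an old-feasible
$D$, put
\[
 A=J^\top L^\top G_0^\dagger D,\qquad S=J^\top(W+L^\top G_0^\dagger L)J.
\]
Then $S$ is positive definite and $E_0(D)-E_+(D)=\tr(A^\top S^{-1}A)$. The
saving is positive if and only if $A\ne0$.
\end{proposition}

\begin{proof}
Since $G_0\succeq0$, we have $G_0^\dagger\succeq0$ and
$S\succeq J^\top WJ\succ0$. By \eqref{eq:two}, the columns of
$LV=D-G_0\Lambda$ lie in $\Ran N$. Hence $V=JU$ for some $U$, and
\[
 G_0^\dagger D=G_0^\dagger G_0\Lambda+G_0^\dagger LJU.
\]
The orthogonal projector $G_0^\dagger G_0$ onto $\Ran N$ fixes $LJ$ and $D$.
Multiplying by $(LJ)^\top$ and using $L^\top\Lambda=WJU$ therefore gives
$A=SU$. Pairing with $D$ gives $E_0(D)=E_+(D)+\ip AU$.
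\end{proof}

If $N$ has full row rank, the choice $J=I$ recovers \eqref{eq:saving}. In
general $J$ cannot be omitted. Take scalar $C=B=0$, $H=D=(1,0)^\top$,
$\Psi=(1,1)^\top$, and $Q=1$. Then $L^\top G_0^\dagger D=1$, so simply
replacing $G_0^{-1}$ by $G_0^\dagger$ in part (iii) would predict a saving of
$1/2$. The second obligation row forces $Y=0$, and the true saving is zero.

\section{Discussion and conclusions}\label{sec:discussion}
\subsection{Relation to earlier work}
The closest arguments are the original proof in \cite{hidden} and the proof of
the weighted Gram formula in \cite[Theorem~3.1]{protected}, which likewise
splits and whitens the cost. We know of no other proof of the compensation
theorem. The relations $Y=QV$ and $X=P_CX-FV$ are taken from these proofs.
Table~\ref{tab:compare} lists what happens to their remaining steps. The
original text is already brief, in part because it invokes the least-norm and
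Woodbury formulas. The proof above invokes neither, and its only optimization
fact is the observation on shortest solutions proved in
Section~\ref{sec:prelim}.

\begin{table}[ht]
\centering\small
\caption{Steps of the proof in \cite{hidden} that follow the solution of the
protection equation.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
Original step & Present argument\\
\midrule
Split the cost of every protected pair & Read the optimal cost as $\ip{\Lambda}{D}$\\
Construct $W^{1/2}$ and change coordinates & Not needed\\
Show that the constraint on the residual old coefficients can be dropped & Not needed\\
Apply the least-norm formula to $[N\ LW^{-1/2}]$ and pass to its Gram matrix & Eliminate $V$ from \eqref{eq:two}\\
Apply the Woodbury identity & Eliminate $\Lambda$ from \eqref{eq:two}\\
\bottomrule
\end{tabularx}
\end{table}

Solving a block system in two orders is a standard derivation of the Woodbury
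identity \cite{hager}. Here the block system is already present as the
optimality condition, so the inverse of $G_+$ never has to be expanded.
Matrices of the form of $R_CB$ and $W$ occur in Cline's formula for the
pseudoinverse of a partitioned matrix \cite{cline}. Singular versions of the
Woodbury identity are studied in \cite{riedel,arias}.
Proposition~\ref{prop:anyrank} goes beyond the statement in \cite{hidden}, but
it belongs to this classical subject and we claim no new matrix theory for it.
None of these results is used in our proofs.

\subsection{Limits and further questions}
The argument has the scope of the original theorem: finite dimension, exact
affine responses, Euclidean cost, and two freely writable coefficient blocks.
We do not treat the weighted Hilbert-space and nonlinear extensions of
\cite{protected}, or the other theorems and the experiments of \cite{hidden}.
If the obligations are margin inequalities, acquisition may change which of
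them are active at the optimum. An exact saving formula would then have to
account for that change.

\subsection{Conclusion}
The cheapest protected repair satisfies the two linear
equations~\eqref{eq:two}. One elimination shows what acquisition makes
reachable and at what cost. The other shows how much it saves. Together they
prove all three parts of the compensation theorem.

\end{document}
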